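# The Parameter Space of Conditional Quantile Spatial Autoregressive Models: Unit Roots and the Lovász Local Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks for which values of the spatial coefficient $\rho\ge0$ the conditional quantile spatial autoregressive model is satisfied by some joint distribution with a positive density. For $\rho>0$ the neighbour relation must be reciprocal. Given reciprocity, the parameter space is exactly $[0,1)$ whenever the quantile level is within $p$ of $0$ or $1$, where $p$ is Shearer's threshold for the Lovász local lemma on the neighbour graph. No symmetry of the weights is needed. The threshold is sharp on every connected graph with at least three units: just beyond it, the model also exists with a unit root and with explosive coefficients. When all weights are positive, this happens exactly at the levels $1/n<\tau<1-1/n$. For row-standardized symmetric weights it always happens at the median. Thresholds for common weight matrices are given as an illustration.

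## 1 Introduction

Spatial models are often specified through the law of each unit given all the others, and it is then necessary to ask whether a joint distribution exists. Arnold, Castillo and Sarabia (2001) surveyed this problem. Besag (1974) treated the Gaussian conditional autoregression. With row-standardized weights and $\rho>0$, it exists exactly when the weights are symmetrizable and $\rho<1$. Besag and Kooperberg (1995) studied the boundary $\rho=1$, where the Gaussian law is improper. Kingman (1985) examined unsymmetrical linear conditional means, and Bryc (2001) studied fields with linear conditional means and quadratic conditional variances. Ali, Kolter and Tibshirani (2016) modelled the quantiles of each variable given the rest, and noted that a compatible joint distribution may fail to exist.

Dai, Li and Tian (2016) based their partially linear varying coefficient model on a restriction of this kind. At a given level $\tau$, the quantile of $y_i$ given all other responses is linear in the spatial lag. Their estimator searches over $|\rho|<1$. However, the usual argument for this bound works with covariances, about which a quantile restriction says nothing. Koenker and Xiao (2006) allowed explosive quantiles in time series, where conditioning on the past raises no compatibility problem. Fidan, Beyaztas and Bandyopadhyay (2026) used a bound on the spatial operator to make a structural system well posed, which is a different question. To our knowledge, the parameter space of the conditional model has not been studied.

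In this paper, we determine that space at tail levels and find the exact level at which the answer first changes. This level depends only on the neighbour graph. It is the threshold of Shearer (1985) for the Lovász local lemma; see also Scott and Sokal (2005). The lemma enters because residual signs at non-neighbouring units are independent, a property used for model checking by Kaiser, Lahiri and Nordman (2012). Most of the work lies in the converse. There we use the heaps of Cartier and Foata (1969) and Viennot (1986), and random heaps as in Abbes and Mairesse (2015). The new ingredients are a method for turning approximate solutions into exact positive densities, and a merging operation that keeps sums over heaps finite beyond Shearer's threshold.

Section 2 sets up the model. Section 3 describes the construction, and Section 4 states the results on the parameter space. Section 5 applies them to common weight matrices. Section 6 concludes and lists what remains open. All proofs are in the Appendix.

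## 2 The Models

Let $V=\{1,\dots,n\}$ and $\mathcal F_{-i}=\sigma(y_j:j\ne i)$. We condition on the covariates throughout. For a fixed $\tau\in(0,1)$, equation (2.3) of Dai, Li and Tian (2016) has the form
$$
Q_\tau(y_i\mid\mathcal F_{-i})=\rho\sum_{j=1}^n w_{ij}y_j+m_i,\qquad i\in V. \tag{2.1}
$$
Here $m_i$ collects $X_i^\top\beta+Z_i^\top\gamma(U_i)$ and the instrument term.

**Assumption 1.** The matrix $W=(w_{ij})$ is nonnegative, with zero diagonal and unit row sums. The graph $G$, in which $i\sim j$ when $w_{ij}+w_{ji}>0$, is connected.

This assumption is maintained below. Any irreducible nonnegative matrix can be given unit row sums by dividing each $y_i$ by the corresponding entry of the Perron vector and rescaling $\rho$.

We call $W$ *reciprocal* if $w_{ij}>0$ implies $w_{ji}>0$. We call it *symmetrizable* if $\kappa_iw_{ij}=\kappa_jw_{ji}$ for some positive $\kappa_i$, as when a symmetric matrix is row-standardized. Write $N[i]=\{i\}\cup\{j:j\sim i\}$. Let $W_S$ be the principal submatrix on $S\subseteq V$, and $\lambda(W_S)$ its spectral radius.

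The *parameter space* $\mathcal R(\tau)$ is the set of $\rho\ge0$ such that, for every $m\in\mathbb R^n$, some density that is positive almost everywhere on $\mathbb R^n$ satisfies (2.1). Clearly $0\in\mathcal R(\tau)$. Replacing $y$ by $-y$ gives $\mathcal R(\tau)=\mathcal R(1-\tau)$, so only $\bar\tau=\min(\tau,1-\tau)$ matters.

A set of units is *independent* if it contains no two neighbours. For $S\subseteq V$, define
$$
\chi_S(t)=\sum_{I\subseteq S,\ I\text{ independent}}(-t)^{|I|}.
$$
Let $p(S)$ be the smallest positive root of $\chi_S$, with $p(\emptyset)=\infty$. *Shearer's threshold* is $p=p(V)$.

## 3 The proposed construction

### 3.1 Templates

Let $\varepsilon=y-\rho Wy-m$ and $\psi_i(y)=\tau-1\{\varepsilon_i<0\}$. Let $\pi_i$ denote marginalization of a function or signed measure over coordinate $i$. A positive density $f$ satisfies (2.1) if and only if
$$
D_if:=\pi_i(\psi_if)=0,\qquad i\in V. \tag{3.1}
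$$
We write $Df=(D_if)_{i\in V}$. Norms are $L^1$ or total variation norms, summed over $i$ for a family.

Put $\ell_i(z)=z_i-\rho(Wz)_i$. For $K\subseteq V$, a *$K$-template* is a finite positive measure $\mu$ on $\mathbb R^n$ with $\mu(\{0\})\ge1$, concentrated on points $z$ such that
$$
\text{for each } i,\quad\text{either }\ell_i(z)\ne0\quad\text{or}\quad z=0\text{ on }N[i]. \tag{3.2}
$$
The *score* $\sigma_i(z)$ is $\tau-1\{\ell_i(z)<0\}$ in the first case and $\tau-1\{i\in K\}$ in the second. The *error* of the template is $\sum_i\|\pi_i(\sigma_i\mu)\|$.

If $K$ is the set of negative residuals at a point $x$, then $\psi_i(x+Lz)\to\sigma_i(z)$ as $L\to\infty$. A template thus prescribes how to balance mass at $x$ by mass placed far away. Given templates $\mu_K$ and an integrable $f\ge0$, we proceed in three steps.

- **Step 1:** Let $f_K$ be the restriction of $f$ to the points whose set of negative residuals is $K$. For large $L$, form $\Phi f=\sum_K\int f_K(\cdot-Lz)\,\mu_K(dz)$.
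- **Step 2:** Find a small signed function $g$ with $D(\Phi f+g)=0$.
- **Step 3:** Repeat with the negative part $g^-$ in place of $f$, and add up the results.

### 3.2 Existence theory

**Theorem 3.1 (Existence Criterion).** *Let $W$ be reciprocal, $\rho>0$, and $\rho^2w_{ij}w_{ji}<1$ for all $i,j$. Suppose that for every $K$ there are $K$-templates of arbitrarily small error. Then there is $C<\infty$ such that the following holds at every $(\rho',\tau')$ near $(\rho,\tau)$ and for every $m$. For each integrable $f\ge0$ there is $\tilde f\ge f$ with*
$$
D\tilde f=0,\qquad\|\tilde f\|\le C\|f\|.
$$
*In particular, $\rho'\in\mathcal R(\tau')$.*

*Remark 1.* The theorem gives many solutions. Every density is a mixture component, with weight at least $1/C$, of a density satisfying (3.1).

## 4 The parameter space

### 4.1 Tail quantiles

**Theorem 4.1 (Necessary Conditions).** *Suppose that $\rho>0$ belongs to $\mathcal R(\tau)$. Then:*

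*(i) $W$ is reciprocal.*

*(ii) $\rho\,\lambda(W_S)<1$ for every nonempty $S\subseteq V$ with $\bar\tau\le p(S)$.*

An edge has $p(S)=1/2$. Hence $\rho^2w_{ij}w_{ji}<1$ is necessary at every level, and $\mathcal R(\tau)$ is always bounded. In the tails the necessary conditions are also sufficient.

**Theorem 4.2 (Tail Quantiles).** *Let $\bar\tau\le p$. Then $\mathcal R(\tau)=[0,1)$ if $W$ is reciprocal, and $\mathcal R(\tau)=\{0\}$ otherwise.*

### 4.2 Unit roots and explosive coefficients

When $n=2$ we have $p=1/2$, and Theorem 4.2 covers every level. When $n\ge3$ we have $p<1/2$, and the range of levels in Theorem 4.2 cannot be lengthened for any reciprocal $W$.

**Theorem 4.3 (Beyond the Threshold).** *Let $n\ge3$ and let $W$ be reciprocal. In each of the following cases there is $\delta>0$ with $[0,1+\delta)\subseteq\mathcal R(\tau)$.*

*(i) $p<\bar\tau<p+\eta$, where $\eta>0$ depends only on $G$.*

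*(ii) $G$ is complete and $\bar\tau>p=1/n$.*

*(iii) $W$ is symmetrizable and $|\tau-1/2|<\eta'$, where $\eta'>0$ depends only on $W$.*

Consequently, for $n\ge3$ and every reciprocal $W$,
$$
\inf\{\tau:\ \mathcal R(\tau)\text{ contains some }\rho\ge1\}=p.
$$
The infimum is not attained, and it does not depend on the sizes of the nonzero weights.

*Remark 2.* Explosive solutions have heavy tails. Let $\rho>1$, $m=0$ and $t>0$. If all other responses exceed $t$, then $y_i>\rho t$ with conditional probability at least $1-\tau$. Raising the coordinates one at a time gives
$$
P(\min_iy_i>\rho t)\ge(1-\tau)^nP(\min_iy_i>t).
$$
Thus the moment of order $r$ is infinite once $\rho^r(1-\tau)^n\ge1$.

## 5 Illustration

Table 1 lists thresholds for common weight matrices. Its last two rows use the bound $p\ge(\Delta-1)^{\Delta-1}/\Delta^\Delta$ for graphs of degree at most $\Delta$ (Shearer, 1985).

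**Table 1.** Thresholds for common reciprocal weight matrices.

| Neighbour structure | Threshold $p$ |
|---|---|
| All off-diagonal weights positive | $1/n$ |
| Adjacent units on a line | $1/\{4\cos^2(\pi/(n+2))\}>1/4$ |
| Rook contiguity on a grid | at least $27/256>0.105$ |
| Queen contiguity on a grid | at least $7^7/8^8>0.049$ |

Dai, Li and Tian (2016) simulated with $w_{ij}\propto0.3^{|i-j|}$, $n\ge100$ and $\tau=0.25,0.5,0.75$. For this matrix, the parameter space of (2.1) extends beyond $1$ at all three levels. If only the weights with $|i-j|=1$ are kept, it becomes exactly $[0,1)$ at the quartiles, but still extends beyond $1$ at the median.

On a rook grid of any size, the parameter space at the first and ninth deciles is $[0,1)$. For a $k$-nearest-neighbour matrix with even one unreciprocated link, it is $\{0\}$ at every level.

## 6 Conclusion

We have found the nonnegative parameter space of model (2.1) at all levels up to Shearer's threshold, and shown that this threshold is sharp for every reciprocal weight matrix with $n\ge3$. The restriction $\rho<1$ follows from the model in the tails. In the cases of Theorem 4.3 it is an additional assumption.

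Some questions remain open. We have not proved that explosive coefficients occur throughout $(p,1-p)$ on incomplete graphs. On such graphs, existence at central levels for non-symmetrizable weights is also unsettled. We have not computed the largest admissible $\rho$ beyond the threshold. Finally, the results concern one level at a time, and the densities constructed need not be smooth.

## Appendix: Proofs

We begin with four lemmas. In them $W$ is reciprocal, and the units are numbered so that $1\sim2$.

For the first lemma, let $B$ be a nonnegative reciprocal matrix of order at most $n$, with zero diagonal and all $b_{ij}b_{ji}<1$. Define $D$ by (3.1) with $\varepsilon=y-By-m$. If $i\ne j$ are not neighbours, then $\psi_j$ is free of $y_i$, so $D_j$ acts on functions of $y_{-i}$. Call a family $d=(d_i(y_{-i}))$ of integrable functions *closed* if $D_jd_i=D_id_j$ for all such pairs. By Fubini's theorem, $Df$ is closed for every integrable $f$.

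**Lemma A.1.** *There is $C_n$, depending only on $n$, such that every closed family $d$ equals $Dg$ for some $g$ with $\|g\|\le C_n\|d\|$.*

**Proof.** Fix $k$, an integrable $u(y_{-k})$ and $\theta>0$. Let $T_i$ be translation by $2\theta e_i/b_{ki}$, where $e_i$ is the $i$th unit vector. Define
$$
v(y)=\theta^{-1}u(y_{-k})\operatorname{sgn}(\varepsilon_k)1\{|\varepsilon_k|<\theta\},\qquad R_ku=\prod_{i\sim k}(\mathrm{Id}-T_i)\,v.
$$
Then $\|v\|=2\|u\|$, $\|R_ku\|\le2^n\|u\|$ and $D_kv=u$. Every other term in the expanded product is supported in $\{\varepsilon_k<0\}$ and integrates to zero in $y_k$. Hence $D_kR_ku=u$.

Let $j\ne k$. The affine function $\zeta=\varepsilon_j+b_{jk}\varepsilon_k$ is free of $y_k$. It is nonconstant, since its coefficient on $y_j$ is $1-b_{jk}b_{kj}$. For every translation $T$ in the expanded product, there is therefore a constant $c$ with
$$
\|D_jTv-TD_jv\|\le2\int|u|\,1\{|\zeta|\le c\theta\}\longrightarrow0\qquad(\theta\to0).
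$$
If $j\sim k$, then $T_j$ acts trivially on functions of $y_{-j}$, so $\|D_jR_ku\|=o(1)$. Otherwise $\|D_jv\|=2\|D_ju\|$, so $\|D_jR_ku\|\le2^n\|D_ju\|+o(1)$.

Starting from $d^{(0)}=d$, define successively
$$
d^{(k)}=d^{(k-1)}-DR_kd^{(k-1)}_k .
$$
Each family is closed, $d_k^{(k)}=0$, and $\|d^{(k)}\|\le(1+n2^n)\|d^{(k-1)}\|$. In a closed family, $\|D_jd_k\|=\|D_kd_j\|\le\|d_j\|$ for non-neighbours. Given $\gamma>0$, we can thus choose $\theta$ at each stage so that
$$
\|d_j^{(k)}\|\le(1+2^n)\|d_j^{(k-1)}\|+\gamma,\qquad j<k.
$$
For small $\gamma$, the last family has norm at most $\|d\|/2$. The corrections used have total norm at most $\|d\|$ times a constant depending only on $n$. Repeating the sweep and summing the geometric series proves the lemma. $\square$

We next recall standard facts about heaps (Cartier and Foata, 1969; Viennot, 1986). A *heap* is a word in the alphabet $V$, taken up to interchanging consecutive letters that are not neighbours in $G$. Heaps form a cancellative monoid. The occurrences of letters in a heap are partially ordered: an earlier occurrence lies below a later one if their letters are equal or neighbours, and the order is the transitive closure of this relation. Prefixes are the downward closed sets. If $|w|$ denotes length, then
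$$
H_S(t):=\sum_{w\text{ with letters in }S}t^{|w|}=1/\chi_S(t).
$$
By Pringsheim's theorem the radius of convergence is $p(S)$. In particular $p(S)\ge p$, and $H_V(t)\to\infty$ as $t\uparrow p$.

Fix a walk $\alpha$ in $G$ that visits every unit and ends with $2,1$, and regard it as a word. Let $\mathcal A$ be the set of heaps having neither $\alpha12$ nor $\alpha21$ as a factor. Let $\mathcal B$ consist of the members of $\mathcal A$ that end in $\alpha$. Write $\mathcal A(t)$ and $\mathcal B(t)$ for their generating functions by length. Part (i) of the next lemma is known (Csikvári, 2013).

**Lemma A.2.** *(i) $p(S)>p$ for every $S\ne V$.*

*(ii) Every heap outside $\mathcal A$ has a unique representation $rsw$ with $r\in\mathcal B$, $s\in\{12,21\}$ and $w$ an arbitrary heap.*

*(iii) There is $\eta>0$, depending only on $G$, such that $\mathcal A(t)<\infty$ and $t^2\mathcal B(t)<1$ for $0<t<p+\eta$.*

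**Proof.** (i) For nonempty $S\ne V$, choose $j\notin S$ with a neighbour in $S$. Then
$$
0\le\chi_{S\cup\{j\}}(p)=\chi_S(p)-p\,\chi_{S\setminus N[j]}(p).
$$
Induction on $|S|$, starting from $\chi_\emptyset=1$, gives $\chi_S(p)>0$.

(ii) Take a shortest $r$ ending in $\alpha$ such that $r12$ or $r21$ is a prefix of the given heap. Minimality gives $r\in\mathcal A$, which proves existence.

Suppose $rsw=r's'w'$ are two representations. Since $\alpha$ is a walk through all units, the last occurrence of $1$ in $r$ lies above the rest of $r$, and likewise for $r'$. The occurrences of $1$ and $2$ form a chain, so we may assume that $r$ is a prefix of $r'$. In this chain, the top of $r$ is followed by the two letters of $s$, and the top of $r'$ is immediately preceded by a $2$. If $r\ne r'$, the top of $r'$ therefore comes at least two places after that of $r$. Then $rs$ is a prefix of $r'$, contrary to $r'\in\mathcal A$. Hence $r=r'$. The chain now gives $s=s'$, and cancellation gives $w=w'$.

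(iii) Call a heap a *block* if it has exactly one occurrence of $1$, lying above all its other occurrences. Repeatedly removing the first $1$ together with everything below it factors any heap uniquely into blocks, followed by a heap without $1$. If $\Pi$ is the generating function of blocks, then
$$
H_V=H_{V\setminus\{1\}}\sum_{k\ge0}\Pi^k,\qquad \Pi(t)\le tH_{V\setminus\{1\}}(t).
$$
So $\Pi(p)\le1$, and by (i) $\Pi$ converges beyond $p$.

The heap $\alpha21$ is a product of some number $b$ of blocks. These cannot occur consecutively in a member of $\mathcal A$. Grouping blocks $b$ at a time gives
$$
\mathcal A(t)\le H_{V\setminus\{1\}}(t)\sum_{j<b}\Pi(t)^j\sum_{k\ge0}\big(\Pi(t)^b-t^{|\alpha|+2}\big)^k .
$$
The last ratio is less than $1$ at $t=p$. Hence $\mathcal A$, and with it $\mathcal B$, converges beyond $p$. By (ii), $H_V=\mathcal A+2t^2\mathcal BH_V$, so $p^2\mathcal B(p)\le1/2$. Continuity completes the proof. $\square$

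Heaps act on *heights* $h\in\{0,1,2,\dots\}^V$. The letter $i$ replaces $h_i$ by
$$
1+\max\Big(1,\max_{j\in N[i]}h_j\Big).
$$
The actions of non-neighbours commute, so $h\cdot w$ is well defined. Call $h$ *regular* if no pair of neighbours, except possibly $\{1,2\}$, shares a height of at least $2$. The action preserves regularity.

Suppose that $0<\rho<1$, or that $\rho=1$ and $n\ge3$. Then all $\rho^2w_{ij}w_{ji}<1$, because $w_{ij}=w_{ji}=1$ would make $\{i,j\}$ a component of $G$. Choose positive $u_i$ with $u_1>\rho w_{12}u_2$ and $u_2>\rho w_{21}u_1$. For a large constant $\Lambda$, encode heights by
$$
z(h)_i=\begin{cases}1-h_i,&h_i\le1,\\-u_i\Lambda^{h_i},&h_i\ge2.\end{cases}
$$
Let $h$ be regular with $k=\max_{N[i]}h\ge2$. The coefficient of $\Lambda^k$ in $\ell_i(z(h))$ is bounded away from zero, and the remaining terms are $O(\Lambda^{k-1})$. So one choice of $\Lambda$ ensures, for all such $h$, that
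$$
\ell_i(z(h))<0\ \text{ if }h_i=k,\qquad \ell_i(z(h))>0\ \text{ if }h_i<k. \tag{A.1}
$$
Now let $h$ be any regular height vector, and let $w$ contain a letter of $N[i]$. Considering the last such letter gives
$$
\ell_i(z(h\cdot w))<0\ \text{ if $w$ ends in $i$},\qquad \ell_i(z(h\cdot w))>0\ \text{ otherwise}. \tag{A.2}
$$

When $\rho=1$, $\ell_i$ vanishes on constants. In this case a *flat template* is defined like a template, with two further possibilities allowed in (3.2):

- $z=1$ on $N[i]$, with score $\tau-p$;
- $z=-1$ on $N[i]$, with score $\tau-1+p$.

**Lemma A.3.** *Let $\rho=1$ and $n\ge3$. If there is a flat $K$-template $\mu$ with error zero, then there are $K$-templates of arbitrarily small error.*

**Proof.** For $t<p$, let $w$ be a random heap with law $t^{|w|}/H_V(t)$, and put $\xi=z(\mathbf 0\cdot w)$. The map $w\mapsto wi$ is a bijection onto the heaps ending in $i$. It multiplies probabilities by $t$ and preserves $\xi_{-i}$. If $J_i$ indicates that $w$ ends in $i$, it follows that
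$$
E(J_i\mid\xi_{-i})=t.
$$

Take the product of $\mu(dz)$ with the law of $w$. Define $z'_j=z_j(1+\theta\xi_j)$ if $|z_j|=1$, and $z'_j=z_j$ otherwise. Let $s_i(z,w)$ be the score of $z$, with the two flat scores replaced by $\tau-J_i$ and $\tau-1+J_i$. The vector $z'_{-i}$ is a function of $(z_{-i},\xi_{-i})$. Hence the image under $z'_{-i}$ of the product measure weighted by $s_i$ has norm at most $(p-t)\|\mu\|$.

Suppose $w$ contains a letter of every $N[i]$. By (A.2), for all small $\theta$ the point $z'$ satisfies (3.2) and has scores $s_i$. Discard all pairs $(z,w)$ for which this conclusion fails. As $\theta\to0$, the upper limit of the discarded mass is at most
$$
\|\mu\|\sum_iH_{V\setminus N[i]}(t)/H_V(t).
$$
By Lemma A.2(i), this tends to zero as $t\uparrow p$. Pairs with $z=0$ are never discarded. The image under $z'$ of the remaining measure is the required template. $\square$

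**Lemma A.4.** *Let $\tau<p+\eta$ and $K\subseteq V$. If $0<\rho<1$, there is a $K$-template with error zero. If $\rho=1$, $n\ge3$ and $\tau>p$, there is a flat $K$-template with error zero.*

**Proof.** Write $\sigma_i(h)$ for the score at $z(h)$. Put $q=\tau$ if $\rho<1$, and $q=\tau-p$ if $\rho=1$. For $a\in\{0,1\}^V$,
$$
\sigma_i(a)\ge q>0\ \text{ if }a_i=0,\qquad\sigma_i(a)\ge-1\ \text{ if }a_i=1. \tag{A.3}
$$
The *line sums* of a signed measure $\nu$ on heights are the numbers $\sum_{h_i}\sigma_i(h)\nu(h)$, for fixed $i$ and $h_{-i}$. The encoding acts coordinatewise and $z(\mathbf 1)=0$. It therefore suffices to construct a finite positive measure on regular heights, with zero line sums and an atom at $\mathbf 1$, and then to multiply it by a constant.

*A measure with zero line sums.* Let $I(w)$ be the set of letters of the minimal occurrences in $w$. It is an independent set. For $a\in\{0,1\}^V$, define
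$$
c_a(w)=\tau^{|w|-|I(w)|}\prod_{i\in I(w)}\sigma_i(a),\qquad\nu_a=\sum_wc_a(w)\,\delta_{a\cdot w}.
$$
The total variation of $\nu_a$ may be infinite, but its line sums converge absolutely. Indeed, on a line in direction $i$ whose other heights are at most $M$, each letter $j\ne i$ occurs at most $M$ times. The number of contributing heaps of length $k$ is thus polynomial in $k$, and each has $|c_a(w)|\le\tau^{k-n}$.

Group the heaps as $wi^k$, $k\ge0$, where $w$ does not end in $i$. Each group lies on one line in direction $i$. If $w$ contains a letter of $N[i]$, then by (A.2) the group contributes
$$
c_a(w)\Big\{\tau+(\tau-1)\sum_{k\ge1}\tau^k\Big\}=0.
$$
Otherwise it contributes
$$
c_a(w)\,\sigma_i(a)\Big\{1+(\tau-1)\sum_{k\ge1}\tau^{k-1}\Big\}=0.
$$
So $\nu_a$ has zero line sums. For regular $h$, put $\mathcal H_h=\sum_w\tau^{|w|}\delta_{h\cdot w}$. The same grouping gives
$$
\pi_i(\sigma_i\mathcal H_h)=(\sigma_i(h)-\tau)\sum_{w\text{ avoiding }N[i]}\tau^{|w|}\delta_{(h\cdot w)_{-i}}. \tag{A.4}
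$$
The last sum depends on $h$ only through $h_{-i}$.

*Merging.* Let $h$ result from applying a heap ending in $\alpha$ to regular heights. The heights assigned along $\alpha$ increase strictly. Hence $k=h_1$ is the strict maximum of $h$, and every other unit has a strictly higher neighbour. Let $h^\circ$ be $h$ with its first two entries replaced by $k+1$. It is regular.

The first two entries of $h\cdot12$, $h\cdot21$ and $h^\circ$ are
$$
(k+1,k+2),\qquad(k+2,k+1),\qquad(k+1,k+1).
$$
By (A.1), their sets of units with negative score are $\{2\}$, $\{1\}$ and $\{1,2\}$. It follows from (A.4) that
$$
\mathcal H_{h\cdot12}+\mathcal H_{h\cdot21}\quad\text{and}\quad\mathcal H_{h^\circ}\quad\text{have the same line sums.} \tag{A.5}
$$

Each $r\in\mathcal B$ contains every letter, so $c_a(rw)=c_a(r)\tau^{|w|}$. Lemma A.2(ii) therefore gives
$$
\nu_a=\sum_{w\in\mathcal A}c_a(w)\delta_{a\cdot w}+\tau^2\sum_{r\in\mathcal B}c_a(r)\big(\mathcal H_{a\cdot r12}+\mathcal H_{a\cdot r21}\big).
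$$
Replace each bracket by $\mathcal H_{(a\cdot r)^\circ}$. Decompose each new $\mathcal H$ in the same way, and continue. The limit is
$$
\mu_a=\sum_{k\ge0}\ \sum_{\substack{w_0,\dots,w_{k-1}\in\mathcal B\\ w_k\in\mathcal A}}c_a(w_0)\,\tau^{2k+|w_1|+\dots+|w_k|}\,\delta_{h(a;w_0,\dots,w_k)}.
$$
Here $h(a;w_0,\dots,w_k)$ is obtained by applying $w_0,\dots,w_k$ to $a$ in turn, with the operation $\circ$ between consecutive heaps.

Each member of $\mathcal B$ raises every height, so a fixed line is affected by only finitely many rounds of replacement. The earlier polynomial count gives absolute convergence in each round. By (A.5), $\mu_a$ has zero line sums. By Lemma A.2(iii),
$$
\|\mu_a\|\le\frac{\tau^{-n}\mathcal A(\tau)}{1-\tau^2\mathcal B(\tau)}<\infty.
$$

*Positivity.* Let $\mu=\sum_aq^{a_1+\dots+a_n}\mu_a$. Fix $w_0,\dots,w_k$, put $I=I(w_0)$, and fix $a$ outside $I$. The letters of $I$ may be applied first, and they set their heights to $2$. The final point is therefore the same for every $a_I$. Since $I$ is independent, the sum of the weights over $a_I$ is a positive multiple of
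$$
\prod_{i\in I}\big\{\sigma_i(a)|_{a_i=0}+q\,\sigma_i(a)|_{a_i=1}\big\}.
$$
This is nonnegative by (A.3). Thus $\mu$ is positive, and the empty heap gives it mass $q^n$ at $\mathbf 1$. $\square$

### 1 Proof of Theorem 3.1

Choose templates $\mu_K$ with errors below $1/(4C_n)$. Restrict them to the points where, for each $i$, either $z=0$ on $N[i]$ or $|\ell_i(z)|\ge\theta\max_j|z_j|$. For small $\theta$ the errors remain below $1/(4C_n)$. On these points, a sufficiently small change of $\rho$ changes no sign of any $\ell_i$. A change of $\tau$ changes the error by at most $n|\tau'-\tau|\,\|\mu_K\|$. The same templates therefore work throughout a neighbourhood of $(\rho,\tau)$, which we take small enough for Lemma A.1 to apply.

Fix parameters in this neighbourhood, any $m$, and an integrable $f\ge0$. The function in Step 1 satisfies $\Phi f\ge f$ and $\|\Phi f\|\le\max_K\|\mu_K\|\,\|f\|$.

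The function $D_i\Phi f$ is the image of $\sum_K\psi_i(x+Lz)f_K(x)\,dx\,\mu_K(dz)$ under $(x+Lz)_{-i}$. By dominated convergence, replacing $\psi_i(x+Lz)$ by $\sigma_i(z)$ changes it by $o(1)$ in norm as $L\to\infty$. After the replacement, the term for $K$ is the convolution of $\pi_if_K$ with a dilation of $\pi_i(\sigma_i\mu_K)$. Hence, for $L$ large enough depending on $f$,
$$
\|D\Phi f\|\le\|f\|/(2C_n).
$$
Lemma A.1 gives $g$ with $D(\Phi f+g)=0$ and $\|g\|\le\|f\|/2$.

Put $f_0=f$. Given $f_k$, obtain $g_k$ in this way and set $f_{k+1}=g_k^-$. The series $\tilde f=\sum_k(\Phi f_k+g_k)$ converges in $L^1$, with $D\tilde f=0$ and $\|\tilde f\|\le(2\max_K\|\mu_K\|+1)\|f\|$. Moreover,
$$
\tilde f\ge f+\sum_k(g_k^-+g_k)\ge f.
$$
Starting from a positive $f$ and normalizing gives $\rho'\in\mathcal R(\tau')$. $\square$

### 2 Proof of Theorem 4.1

Take $m=0$ and a positive density satisfying (2.1).

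(i) Suppose $w_{ij}>0=w_{ji}$. Then $\varepsilon_j$ is $\mathcal F_{-i}$-measurable, and $\zeta=\varepsilon_i+\rho w_{ij}\varepsilon_j$ is $\mathcal F_{-j}$-measurable. The linear forms $\varepsilon_i$ and $\varepsilon_j$ are linearly independent, so the pair has a positive density on $\mathbb R^2$. Therefore
$$
(1-\tau)P(\zeta<0)=P(\zeta<0,\varepsilon_j>0)<P(\varepsilon_i<0,\varepsilon_j>0)=\tau(1-\tau),
$$
$$
\tau P(\zeta<0)=P(\zeta<0,\varepsilon_j<0)>P(\varepsilon_i<0,\varepsilon_j<0)=\tau^2.
$$
These inequalities contradict each other.

(ii) By symmetry assume $\tau\le p(S)$. For $J\subseteq S$, put
$$
P_J=P(y_k>0\text{ for all }k\in V,\ \varepsilon_j>0\text{ for all }j\in J).
$$
Let $i\in S$ and $J\subseteq S\setminus N[i]$. The event
$$
F=\{y_k>0\text{ for }k\ne i,\ \varepsilon_j>0\text{ for }j\in J\}
$$
belongs to $\mathcal F_{-i}$. On $F$, the inequality $\varepsilon_i>0$ implies $y_i>0$. Hence $P_{J\cup\{i\}}=(1-\tau)P(F)$. Positivity of the density gives $P(F)>P_J$ unless both vanish. There are finitely many pairs $(i,J)$, so some $t\in(0,\tau)$ satisfies $P_J-P_{J\cup\{i\}}\le tP_J$ for all of them.

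We now follow Shearer's (1985) induction. For any $J\subseteq S$ and $i\in S\setminus J$, the bound just proved gives
$$
P_{J\cup\{i\}}\ge P_J-tP_{J\setminus N[i]}.
$$
The numbers $\chi_J(t)$ satisfy this recursion with equality, and they are positive because $t<p(S)$. By induction on $|J|$, the ratio $P_J/\chi_J(t)$ is nondecreasing under inclusion. Thus $P_S\ge\chi_S(t)P_\emptyset>0$.

In particular there is a positive vector $y$ with $y_i>\rho(Wy)_i\ge\rho(W_Sy_S)_i$ for all $i\in S$. Multiplying by a nonnegative left Perron vector of $W_S$ gives $\rho\lambda(W_S)<1$. $\square$

### 3 Proof of Theorem 4.2

We may assume $\tau\le p$. Theorem 4.1(i) settles the non-reciprocal case. For reciprocal $W$, Theorem 4.1(ii) with $S=V$ excludes $\rho\ge1$. Lemma A.4 and Theorem 3.1 give every $\rho\in(0,1)$. $\square$

### 4 Proof of Theorem 4.3

**(i)** We may assume $p<\tau<p+\eta$. Lemmas A.3 and A.4 supply templates of arbitrarily small error for every $\rho\in(0,1]$. Theorem 3.1 gives these values and a neighbourhood of $1$.

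**(ii)** Here $\chi_V(t)=1-nt$, so $p=1/n$. Let $0<\rho\le1$ and $0<\theta<\rho\min_{j\ne k}w_{jk}$. Put a product measure on the vertices of a box, with weight $\tau$ on the lower value and $1-\tau$ on the upper value in each coordinate. If $\sigma_j$ equals $\tau-1$ at the lower value of coordinate $j$ and $\tau$ at its upper value, then all line sums vanish.

Let $\mu_i^+$ be this measure for the box with lower corner $\theta e_i$ and upper corner $\mathbf 1$. Since all weights are positive, the scores have the stated form with two exceptions.

- At $\theta e_i$, unit $i$ has score $\tau$.
- If $\rho=1$, every unit has score $\tau-p>0$ at $\mathbf 1$. We compensate by multiplying the mass at $\mathbf 1$ by $\tau/(\tau-p)$.

The only nonzero line sum of $\mu_i^+$ is then $\tau^n$, on the line $\mathbb Re_i$.

Similarly, let $\mu_i^-$ correspond to the box with lower corner $-\mathbf 1$ and upper corner $-\theta e_i$. If $\rho=1$, multiply its mass at $-\mathbf 1$ by $(1-\tau)/(1-\tau-p)$. Its only nonzero line sum is $-(1-\tau)^n$, on the same line. Hence
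$$
\delta_0+\frac{1-\tau}{\tau^n}\sum_{i\in K}\mu_i^++\frac{\tau}{(1-\tau)^n}\sum_{i\notin K}\mu_i^-
$$
has error zero. It is a template for $\rho<1$ and a flat template for $\rho=1$. Apply Lemma A.3 and Theorem 3.1.

**(iii)** Suppose $\rho\lambda(W_S)<1$. The normal law on $\mathbb R^S$ with precision matrix $\operatorname{diag}(\kappa_i)(\mathrm{Id}-\rho W_S)$ has conditional quantiles with slope matrix $\rho W_S$. Its mean can be chosen to give any intercept. Taking $S=V$ gives $[0,1)\subseteq\mathcal R(\tau)$ at every level. By Theorem 3.1, it remains to construct templates at $\rho=1$, $\tau=1/2$.

On $\mathbb R^S$, define $D$ with matrix $W_S$ and zero intercept. We first prove the following claim for every nonempty $S\subseteq V$.

*Claim. For each $f\in L^1(\mathbb R^S)$ and $\theta>0$, there is $v\in L^1(\mathbb R^S)$ with $Dv=0$ and $\|(f+v)^-\|<\theta$.*

If $S\ne V$, then $\lambda(W_S)<1$ by irreducibility. A large multiple of the normal density above proves the claim.

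For $S=V$, consider the improper Gaussian density
$$
\phi(y)=\exp\Big\{-\tfrac14\sum_{i,j}\kappa_iw_{ij}(y_i-y_j)^2\Big\}.
$$
It is invariant under translation along $\mathbf 1$. As a function of $y_i$ it is symmetric about $(Wy)_i$, so $D\phi=0$. Put
$$
F=\phi\,1\{y_1>0\},\qquad\phi_*=\phi\,\big(1\{y_1>0\}-1\{y_2>0\}\big).
$$
The function $\phi_*$ is integrable, because $\phi$ has Gaussian decay in the differences $y_i-y_j$ and $|y_1|\le|y_1-y_2|$ on the support of $\phi_*$. We have $DF=(D_1\phi_*,0,\dots,0)$. This family is closed, since $D_j\phi_*=0$ for $j\notin\{1,2\}$ and $1\sim2$. Lemma A.1 gives an integrable $g$ with $Dg=DF$.

For $T\ge1$, let $\omega(s)=e^{-|s|/T}$, and write $(g*\omega')(y)=\int g(y-s\mathbf 1)\omega'(s)\,ds$. The function
$$
v_T=(F-g)*\omega'=\phi(y)\,\omega(y_1)-g*\omega'
$$
is integrable. Since each $\psi_i$ is invariant along $\mathbf 1$, Fubini's theorem gives $Dv_T=0$.

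Choose $M$ with $\|(f+\tfrac12M\phi\,e^{-|y_1|})^-\|<\theta/2$. Write $g=g_1+g_2$, where $g_1$ is bounded with compact support and $2M\|g_2\|<\theta/2$. On the support of $g_1*\omega'$ the differences $y_i-y_j$ are bounded. Also $|\omega'|\le\omega/T$. Hence
$$
|g_1*\omega'|\le(c/T)\,\phi(y)\,\omega(y_1),
$$
with $c$ independent of $T$. For $T\ge\max(1,2c)$, it follows that
$$
f+Mv_T\ge f+\tfrac12M\phi\,e^{-|y_1|}-M|g_2*\omega'|.
$$
As $\|\omega'\|=2$, the claim holds with $v=Mv_T$.

Now fix $K$. Identify $\mathbb R^S$ with the vectors that vanish outside $S$. Almost every point of this subspace satisfies (3.2). Starting from $\mu_\emptyset=\delta_0$, we construct signed densities $\mu_S$ on $\mathbb R^S$, by induction on $|S|$, such that
$$
D_i\mu_S=-\sigma_i\mu_{S\setminus\{i\}}\quad(i\in S),\qquad\|\mu_S^-\|<\theta. \tag{A.6}
$$
The prescribed family is closed. Indeed, for distinct non-neighbours $i,j\in S$, the induction hypothesis gives
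$$
D_j\big(-\sigma_i\mu_{S\setminus\{i\}}\big)=\sigma_i\sigma_j\,\mu_{S\setminus\{i,j\}},
$$
which is symmetric in $i$ and $j$. Lemma A.1 solves the equations in (A.6), and the claim makes the negative part small.

For $\mu=\sum_S\mu_S$, we obtain
$$
\pi_i(\sigma_i\mu)=\sum_{S\ni i}\big(D_i\mu_S+\sigma_i\mu_{S\setminus\{i\}}\big)=0.
$$
Therefore $\sum_S\mu_S^+$ is a $K$-template with error at most $n2^n\theta$. Theorem 3.1 now gives a neighbourhood of $(\rho,\tau)=(1,1/2)$. $\square$
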